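# RATES OF NONLINEAR LAGRANGIAN DUALITY FOR POLYNOMIAL MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Huang and Yang shows that the efficient points of a constrained multiobjective problem are limits of efficient points of nonlinear Lagrangian problems. We study the speed of this convergence for $l\ge2$ objectives and polynomial data of degree at most $D$ on the cube $[0,1]^n$. For a continuous semialgebraic Lagrangian scheme and multipliers of size at most $t$, the error is $O(t^{-1/N})$. Let $n>2l$ and let $D$ be large. At a fixed efficient point, the worst-case $N$ has order $D^n$. For the whole efficient set, we construct examples with $N\ge\lfloor D/2\rfloor^{l(n-2l)}$ and prove that $N=O(D^{ln})$. Thus the number of objectives multiplies the number of variables in the exponent. For the power Lagrangians of order greater than one and for the max-type Lagrangian, a lower bound of the same form, with $l-1$ factors instead of $l$, holds with a single affine constraint.

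**Key words.** multiobjective optimization, nonlinear Lagrangian function, duality gap, rate of convergence, Łojasiewicz exponent

**AMS subject classifications.** 90C29, 90C46, 90C31, 14P10

## 1. Introduction and preliminaries.

The usefulness of a duality theorem depends on how large the multipliers must be before the duality gap becomes small. In nonconvex single objective optimization, nonlinear Lagrangian functions close the gap in the limit [15]. When the data are polynomials of degree $D$ in $n$ variables, the speed is controlled by a Łojasiewicz exponent. Such exponents admit singly exponential upper bounds [2, 11, 13], and a classical example shows that they can be as large as $D^n$; see [11] and [2, Example 1].

Huang and Yang [9] developed nonlinear Lagrangian duality for multiobjective problems; see also [8]. Under lower semicontinuity and coercivity, they proved that every efficient point is a limit of efficient points of Lagrangian problems [9, Theorem 2.12]. They proposed to approximate the efficient set in this way [9, Remark 2.4], but gave no rate. In related work, Bednarczuk [4] derived Hölder continuity of efficient sets from assumed growth conditions, and explicit error bounds for semi-infinite polynomial systems were obtained in [12]. Efficiency is defined by alternating quantifiers, so quantifier elimination [3] leads to estimates whose exponents contain products of dimensions. These are only upper estimates. We know of no earlier example showing that the approximation of efficient sets requires such a product.

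In this paper, we construct such examples and show that they are nearly the worst possible. Write the error obtained with multipliers of size at most $t$ as $O(t^{-1/N})$. For polynomial problems on a cube, a continuous semialgebraic Lagrangian scheme, $l\ge 2$, $n>2l$, and large $D$, we prove that

(i) the worst-case $N$ for approximating one given efficient point has order $D^n$; and

(ii) the worst-case $N$ for approximating all efficient points lies between $\lfloor D/2\rfloor^{l(n-2l)}$ and a constant multiple of $D^{ln}$.

The constants are independent of $D$. The main result is the lower bound in (ii). It shows that no Łojasiewicz estimate of the form $D^{O(n+l)}$ can hold for the efficient set. For three standard Lagrangians, we also obtain $N=D^{\Theta(n\min\{n,l\})}$ for all $n\ge8$, $l\ge2$, and $D\ge4$.

Let $C=R^l_+$, let $e=(1,\dots,1)\in R^l$, and let $e_1,\dots,e_l$ be the unit vectors. The inequalities $\le$ and $<$ between vectors are componentwise. A vector $z'$ *dominates* $z$ if $z'\le z$ and $z'\ne z$. The *efficient points* of a mapping are its values that are dominated by no other value. Distances are measured in the maximum norm $\|\cdot\|$.

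We consider the problem

$$\text{(MOP)}\qquad \inf_{x\in X} f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,$$

where $X=[0,1]^n$ and $f=(f_1,\dots,f_l)$. Let $\mathcal P(n,l,m,D)$ be the class of feasible problems of this form in which all $f_i$ and $g_j$ are polynomials of degree at most $D$ and $f>0$ on $X$. The set of efficient points of $f$ on the feasible set is denoted by $V(0)$.

As in [9], let $p:C\times R^m\to R^l$ be increasing, with lower semicontinuous components, and assume the following for some $a_1,\dots,a_m>0$:

(A) $p(z,u)\ge z$ and $p(z,u)\ge(\max_j a_ju_j)e$;

(B) $p(z,0)=z$.

For $d\in R^m_+$, the nonlinear Lagrangian is

$$L(x,d)=p\big(f(x),d_1g_1(x),\dots,d_mg_m(x)\big).$$

It equals $f(x)$ when $x$ is feasible. The principal examples have the components

$$(p_\gamma)_i(z,u)=\Big(z_i^\gamma+\sum_j(u_j^+)^\gamma\Big)^{1/\gamma}\quad(\gamma>0),\qquad (p_\infty)_i(z,u)=\max\{z_i,u_1,\dots,u_m\}.$$

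Let $q(d)$ be the set of efficient points of $L(\cdot,d)$ on $X$. By compactness, $V(0)$ and $q(d)$ coincide with the sets of infimum points used in [9]. Moreover, each value $L(x,d)$ lies above a point of $q(d)$: minimize $e^TL(\cdot,d)$ over the compact set where $L(\cdot,d)\le L(x,d)$. Likewise, each feasible value of $f$ lies above a point of $V(0)$.

For $t>0$, put

$$Q(t)=\bigcup_{d\in[0,t]^m}q(d),\qquad \Delta(t)=\sup_{z\in V(0)}\operatorname{dist}(z,Q(t)).$$

We call $\operatorname{dist}(z,Q(t))$ the *duality gap at* $z$, and $\Delta(t)$ the *uniform duality gap*. Different efficient points may use different multipliers in this definition. Constants in $O(\cdot)$ estimates of these gaps may depend on the problem.

Section 2 contains the examples, and section 3 contains the upper bounds. In section 4, we combine them to estimate the worst-case exponents and compare with the convex case.

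## 2. Lower bounds for the duality gap.

Throughout this section, $m=1$, $g=g_1$, $D\ge4$, and $k=\lfloor D/2\rfloor$.

DEFINITION 2.1. *The function $p$ has order $\gamma>0$ if for every compact set $Z\subset\operatorname{int}C$ there is $M_Z\ge1$ such that*

$$p(z,u)\le z+M_Zu^\gamma e\qquad\forall z\in Z,\ u\in[0,1].$$

*Example* 2.1. By the mean value theorem, $p_\gamma$ has order $\gamma$. The function $p_\infty$ has every order, since $p_\infty(z,u)=z$ for $u\le\min_iz_i$.

We need three lemmas. The first describes a constraint violation whose penalty is small.

LEMMA 2.2. *Let $p$ have order $\gamma$, let $\nu\gamma>1$, and let $Z\subset\operatorname{int}C$ be compact. For $t\ge1$, set $v=(2M_Zt^\gamma)^{-1/(\nu\gamma-1)}$. Then $0<v\le1$ and*

$$p(z,dv^\nu)\le z+\tfrac v2e\qquad\forall z\in Z,\ d\in[0,t].$$

*Proof.* We have $M_Z(tv^\nu)^\gamma=v/2$. In particular $tv^\nu\le1$, so Definition 2.1 applies. □

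The second lemma uses the classical chain of equations mentioned in the introduction. For an integer $r\ge0$ and $y=(y_0,\dots,y_r)\in[0,1]^{r+1}$, define

$$K=2k^r,\qquad E(y)=2rk^{2r}\sum_{i=1}^r(y_i-y_{i-1}^k)^2,\qquad y(\tau)=(\tau,\tau^k,\dots,\tau^{k^r}).$$

At the point $y(\tau)$, we have $E=0$ and $y_r^2=\tau^K$.

LEMMA 2.3. *For all $y\in[0,1]^{r+1}$,*

$$y_r^2+E(y)\ge\tfrac12y_0^K,\qquad y_r^2-E(y)\le2y_0^K.$$

*Proof.* The function $\tau^k$ is $k$-Lipschitz on $[0,1]$. Induction therefore gives $|y_r-y_0^{k^r}|\le k^r\sum_i|y_i-y_{i-1}^k|$. By the Cauchy–Schwarz inequality, $2(y_r-y_0^{k^r})^2\le E(y)$. Now apply $\alpha^2\le2\beta^2+2(\alpha-\beta)^2$ to the numbers $y_r$ and $y_0^{k^r}$, in both orders. □

The third lemma allows one polynomial mapping to choose among $l$ mappings. It is a version of the familiar penalty for binary variables [14]. For $\sigma\in[0,1]^l$, let

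$$\Pi(\sigma)=\Big(1-\sum_j\sigma_j\Big)^2+\sum_j\sigma_j(1-\sigma_j).$$

LEMMA 2.4. *We have $\Pi(e_j)=0$ for all $j$. For every $\sigma\in[0,1]^l$, there is $j$ with $\|\sigma-e_j\|_1\le4l\,\Pi(\sigma)$.*

*Proof.* The first statement is clear. If $\Pi(\sigma)\ge1/4$, any $j$ will do. Otherwise, let $\hat\sigma$ be a nearest point of $\{0,1\}^l$ in each coordinate. Then $\|\sigma-\hat\sigma\|_1\le2\Pi(\sigma)<1/2$ and $|1-\sum_j\sigma_j|<1/2$. Hence the integer $\sum_j\hat\sigma_j$ equals $1$. □

THEOREM 2.5 (lower bound). *Let $l\ge2$, $n\ge2l$, $D\ge4$, and $K=2\lfloor D/2\rfloor^{n-2l}$. Suppose that $p$ has order $\gamma$ and that $\nu\in\{1,K\}$ satisfies $\nu\gamma>1$. Then there are a problem in $\mathcal P(n,l,1,D)$ and a constant $c>0$ such that*

$$\Delta(t)\ge c\,t^{-1/N}\quad\forall t\ge1,\qquad\text{where } N=K^{l-1}\Big(\nu-\frac1\gamma\Big).$$

*If $\nu=1$, the constraint is affine and holds strictly at some point of $X$.*

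The example has $l$ sheets, all of which use the same chain variables $y$. One sheet carries a piece of the efficient set. Another $l-2$ sheets cut this piece down to a cusp, in which each coordinate is at most the $K$th power of the preceding one. The last sheet cuts off the tip of the cusp when the constraint is relaxed.

*Proof. Step* 1: *Construction.* Take $r=n-2l$. The $n$ variables are

$$x=(y,s,w,\sigma)\in[0,1]^{r+1}\times[0,1]^{l-2}\times[0,1]\times[0,1]^l.$$

Let $b=2+\max E$. Choose $b'$ greater than $b$, greater than $l$, and greater than the first component of $p\big(2be,(b+2)/a_1\big)$. Put

$$z^0=(b'+1,\dots,b'+1,\,b+1).$$

For $1\le j\le l-2$, let $s^j$ be the vector $s$ with its $j$th entry replaced by $y_0$, and set $s^j_{l-1}=0$. Let $\psi=y_0$ if $\nu=K$, and $\psi=2w-1$ if $\nu=1$. With sums over $1\le i\le l-2$, define

$$\begin{aligned}
F^j&=\Big(s^j_1,\dots,s^j_{l-2},\ y_r^2-s^j_{j+1}-\sum_is^j_i,\ -b\Big),\qquad 1\le j\le l-2,\\
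F^{l-1}&=\Big(s_1,\dots,s_{l-2},\ y_0-\sum_is_i,\ -y_r^2\Big),\\
F^l&=(-b',\dots,-b',\ -\psi).
\end{aligned}$$

When $l=2$, the first family and the variables $s$ are absent. The objective is

$$f(x)=z^0+E(y)e+\sum_{j=1}^l\sigma_jF^j+4lb'\,\Pi(\sigma)e.$$

If $\nu=1$, the constraint function is $g(x)=2w-1$. If $\nu=K$, it is

$$g(x)=E(y)-b\sum_{j<l}\sigma_j+\sigma_ly_r^2+4lb'\,\Pi(\sigma).$$

These polynomials have degree at most $\max\{2k,3\}\le D$.

Call $\{x\in X:\sigma=e_j\}$ *sheet* $j$. On this sheet, $f=z^0+Ee+F^j$. The problem has the following properties.

(a) For each $x\in X$, there is a point $\hat x$ on some sheet with $f(\hat x)\le f(x)$ and $g(\hat x)\le g(x)$. Indeed, outside the term containing $\Pi$, the coefficients of the $\sigma_j$ have absolute value at most $b'$. It suffices to replace $\sigma$ by the unit vector from Lemma 2.4.

(b) Every value of $f$ on sheets $1,\dots,l-1$ is taken at a feasible point. If $\nu=K$, then $g=E-b<0$ on these sheets. If $\nu=1$, setting $w=0$ leaves $f$ unchanged there.

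(c) At a feasible point of sheet $l$, we have $\psi\le0$ and hence $f_l\ge z^0_l$. For $\nu=K$, this follows from Lemma 2.3.

(d) For each $v\in(0,1]$, some point of sheet $l$ has $f=(1,\dots,1,b+1-v)$ and $g=v^\nu$. Take $y=y(v)$ and $w=(1+v)/2$.

On each sheet $f\ge e$, so $f\ge e$ on $X$ by (a). Thus the problem belongs to $\mathcal P(n,l,1,D)$.

*Step* 2: *The point $z^0$ lies in the closure of $V(0)$.* Let $0<\tau\le1/2$, $\tau_1=\tau$, and $\tau_{i+1}=\tau_i^K/5$ for $1\le i\le l-2$. On sheet $l-1$, take $s=(\tau_1,\dots,\tau_{l-2})$ and $y=y(\tau_{l-1})$. By (b), we obtain the feasible value $z^0+\zeta^\tau$, where

$$\zeta^\tau=\Big(\tau_1,\dots,\tau_{l-2},\ \tau_{l-1}-\sum_{i\le l-2}\tau_i,\ -\tau_{l-1}^K\Big).$$

Choose $z'\in V(0)$ with $z'\le z^0+\zeta^\tau$. By (a) and efficiency, $z'$ is the value of $f$ at a feasible point $(y,s,w,e_j)$ of some sheet $j$. By (c), $j\ne l$.

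Suppose that $j\le l-2$. The first $l-2$ coordinates give $s^j_i\le\tau_i$, and in particular $y_0\le\tau_j$. Coordinate $l-1$ gives

$$y_r^2+E(y)+\sum_{i\le l-2}(\tau_i-s^j_i)\le\tau_{l-1}+s^j_{j+1}\le2\tau_{j+1}=\tfrac25\tau_j^K.$$

By Lemma 2.3, the left side is at least $y_0^K/2+\tau_j-y_0$. This is at least $\tau_j^K/2$, because $u^K/2-u$ is decreasing on $[0,1/2]$. We have a contradiction.

Hence $j=l-1$. The first $l-2$ coordinates now give $s_i\le\tau$, and the sum of the first $l-1$ coordinates gives $y_0\le\tau$. Using Lemma 2.3 for the last coordinate, we obtain $-l\tau e\le z'-z^0\le\tau e$. Letting $\tau\to0$ proves the claim. By continuity of the distance function,

$$\Delta(t)\ge\operatorname{dist}(z^0,Q(t)).\tag{1}$$

*Step* 3: *Points of $q(d)$ near $z^0$ lie in a cusp.* Let $0\le d\le t$ and $z\in q(d)$. Put $\zeta=z-z^0$ and $\delta=\|\zeta\|$, and assume that $\delta\le1$. By (a), the monotonicity of $p$, and efficiency, $z=L(\hat x,d)$ for a point $\hat x=(y,s,w,e_j)$ of some sheet $j$.

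Suppose that $j=l$. Then $f(\hat x)\le2be$, and (A) gives $a_1dg(\hat x)\le z_l\le b+2$. The choice of $b'$ implies $z_1<b'$, contrary to $\delta\le1$.

Thus $j<l$. By (b), $f(\hat x)$ is itself a value of $L(\cdot,d)$, and $f(\hat x)\le z$ by (A). Therefore $z=f(\hat x)$. If $j\le l-2$, then $\zeta_l=E(y)-b\le-2$, which is impossible. Consequently $j=l-1$.

Let $h=\zeta_1+\dots+\zeta_{l-1}$. The formula for $F^{l-1}$ and Lemma 2.3 yield

$$\zeta_1,\dots,\zeta_{l-2}\ge0,\qquad h\ge y_0\ge0,\qquad\zeta_l\ge-2h^K.\tag{2}$$

Set $\bar\zeta_i=\zeta_i$ for $i\le l-2$, and $\bar\zeta_{l-1}=0$. For each $i\le l-2$, consider the point of sheet $i$ with $s=(\zeta_1,\dots,\zeta_{l-2})$ and $y=y(\zeta_i)$. By (b), the vector

$$z^0+\Big(\zeta_1,\dots,\zeta_{l-2},\ \zeta_i^K-\bar\zeta_{i+1}-(\zeta_1+\dots+\zeta_{l-2}),\ -b\Big)$$

is a value of $L(\cdot,d)$. It agrees with $z$ in the first $l-2$ coordinates and is strictly smaller in the last one. Since it does not dominate $z$, we must have

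$$h+\bar\zeta_{i+1}<\zeta_i^K,\qquad i=1,\dots,l-2.$$

It follows from (2) that $\zeta_{i+1}<\zeta_i^K$ for $i<l-2$ and that $h<\zeta_{l-2}^K$. Hence $h\le\delta^{K^{l-2}}$. This inequality also holds when $l=2$, for then $h=\zeta_1$. Using (2) again, we conclude that

$$\zeta_l\ge-2\delta^{K^{l-1}}.\tag{3}$$

*Step* 4: *The tip of the cusp is dominated.* Let $t\ge1$, and let $v$ be given by Lemma 2.2 with $Z=[1,b+1]^l$. By (d), some value of $L(\cdot,d)$ is at most

$$\big(\tfrac32,\dots,\tfrac32,\ b+1-\tfrac v2\big).$$

The first $l-1$ coordinates of $z$ are at least $b'>2$. Since $z$ is efficient, $\zeta_l<-v/2$. Together with (3), this gives

$$\delta\ge(v/4)^{1/K^{l-1}}.$$

The same inequality is trivial when $\delta>1$, so it holds for every $z\in Q(t)$. Finally, $v$ is a constant multiple of $t^{-1/(\nu-1/\gamma)}$, and the theorem follows from (1). □

*Remark* 2.1. 1. Take $p=p_2$, $\nu=1$, $l=3$, $n=12$, and $D=4$. We obtain three quartic objectives and one affine constraint for which $\Delta(t)\ge c\,t^{-1/8192}$.

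2. For $\nu=1$, the slow rate is not caused by a degenerate constraint. Replacing $w$ by $\min\{w,1/2\}$ gives a feasible point $x'$ with $f(x')\le f(x)+g^+(x)e$. Thus the problem is $1$-rank uniformly weakly stable in the sense of [9, Definition 3.2]. For the nonsmooth function $p_1$, it even has $q(d)=V(0)$ for all $d\ge1$.

3. Some lower restriction on $\gamma$ is unavoidable. By the error bounds in [13], every problem in our class is $\gamma$-rank uniformly weakly stable when $\gamma$ is sufficiently small. The Lagrangian defined by $p_\gamma$ then has $\Delta(t)=0$ for large $t$ [9, Theorem 3.3].

For comparison, we record what the classical chain gives at a single efficient point.

*Example* 2.2. Take $r=n-1$, $x=y$, $f(y)=(2-y_0)e$, and $g(y)=E(y)+y_r^{2k}$. Only the origin is feasible, so $V(0)=\{2e\}$. Moreover, $g(y(v))=v^\nu$ with $\nu=2k^n$. Suppose that $p$ has order $\gamma>1/\nu$, and choose $v$ by Lemma 2.2 with $Z=[1,2]^l$. Then $L(y(v),d)\le(2-v/2)e$ for all $d\le t$. Each point of $Q(t)$ therefore has a coordinate at most $2-v/2$, and

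$$\operatorname{dist}(2e,Q(t))\ge c\,t^{-1/(2k^n-1/\gamma)}\qquad\forall t\ge1.$$

## 3. Upper bounds for the duality gap.

In this section, $m$ is arbitrary. We write $\varepsilon=1/t$ and treat $\varepsilon$ as a parameter whose degree is not counted.

The first lemma bounds the degree of the boundary of a projection. Its proof uses a deformation and a resultant, a method found in [6, 10]. We recall the following fact [7, Chapter 3, sections 2 and 3]. The resultant of $\kappa+1$ forms of degree $\alpha$ in $\kappa+1$ variables is a polynomial of total degree $(\kappa+1)\alpha^\kappa$ in their coefficients. It vanishes exactly when the forms have a common zero in complex projective space.

LEMMA 3.1. *Let $W$ be an open set in a Euclidean space with coordinates $\omega=(w,\varepsilon)$, where $w$ may be a vector. Let $S\subset R^\kappa\times W$ be open and bounded over each compact subset of $W$. Suppose that a nonzero polynomial $P(x,w,\varepsilon)$ vanishes on the boundary of $S$ in $R^\kappa\times W$, with $\deg_xP\le\alpha$, $\alpha\ge1$, and $\deg_wP\le\beta$. Let $T\subset W$ be the projection of $S$. Then a nonzero polynomial $R(w,\varepsilon)$ with*

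$$\deg_wR\le(\kappa+1)\beta\alpha^\kappa$$

*vanishes on the boundary of $T$ in $W$.*

*Proof.* Introduce scalar variables $v$ and $\eta$. Homogenize the polynomials

$$\frac{\partial P}{\partial x_i}+\eta x_i^\alpha\quad(i=1,\dots,\kappa),\qquad P-v$$

to degree $\alpha$ in $x$, and let $H(\omega,v,\eta)$ be their resultant. For $\eta\ne0$, the first $\kappa$ forms have no common zero at infinity, so they have finitely many common zeros. Choosing $v$ different from the values of $P$ at these zeros shows that $H\not\equiv0$.

Divide $H$ by the largest power of $\eta$ that divides it, and set $\eta=0$. This gives a nonzero polynomial $H_1(\omega,v)$. Divide $H_1$ by the largest power of $v$ that divides it, and call the quotient $H_2$. Then $R(\omega)=H_2(\omega,0)$ is nonzero and satisfies the degree bound.

Let $\omega_0\in W$ be a boundary point of the open set $T$. Since $S\cap\{P\ne0\}$ is dense in $S$, its projection contains a sequence $\omega_j\to\omega_0$. The fiber $S_j$ of $S$ over $\omega_j$ is bounded and open. The function $P(\cdot,\omega_j)$ vanishes on its boundary but not identically on $S_j$. Hence either its maximum or its minimum on $\operatorname{cl}S_j$ is a nonzero number $v_j=P(x^j,\omega_j)$, with $x^j\in S_j$.

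For small $\eta>0$, the corresponding extremum of

$$P(x,\omega_j)+\frac{\eta}{\alpha+1}\sum_ix_i^{\alpha+1}$$

is attained at a point $x(\eta)\in S_j$, and $P(x(\eta),\omega_j)\to v_j$ as $\eta\to0$. Since $x(\eta)$ is a critical point, $H(\omega_j,P(x(\eta),\omega_j),\eta)=0$. Dividing by the power of $\eta$ and passing to the limit gives $H_1(\omega_j,v_j)=0$. As $v_j\ne0$, we also have $H_2(\omega_j,v_j)=0$.

Along a subsequence, $x^j\to x^0$. Because $\omega_0\notin T$, the point $(x^0,\omega_0)$ lies on the boundary of $S$. Hence $v_j\to0$ along this subsequence, and $R(\omega_0)=0$. □

The next lemma turns a degree bound into a uniform rate.

LEMMA 3.2. *Let $\Omega_\varepsilon\subset R^l$ for $0<\varepsilon<1$. Put $W=R^l\times(0,\infty)\times(0,1)$ and*

$$T=\{(a,\rho,\varepsilon)\in W:\operatorname{dist}(a,\Omega_\varepsilon)<\rho\}.\tag{4}$$

*Suppose that the boundary of $T$ in $W$ is covered by the zero sets of finitely many nonzero polynomials $R_i$, each of degree at most $N\ge1$ in $(a,\rho)$. Let $Z\subset R^l$ be bounded, and assume that $\operatorname{dist}(z,\Omega_\varepsilon)\to0$ as $\varepsilon\to0$ for each $z\in Z$. Then*

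$$\sup_{z\in Z}\operatorname{dist}(z,\Omega_\varepsilon)=O(\varepsilon^{1/N}).$$

*Proof.* After division by powers of $\varepsilon$, we may assume that $R_i(\cdot,\cdot,0)\not\equiv0$. For $z\in Z$ and $0<\delta\le1$, consider the polynomials

$$G_i(\xi,\eta)=R_i(z+\delta\xi,\ 3\delta+\delta\eta,\ 0).$$

Their terms of highest degree show that their coefficient norms are at least $c_0\delta^N$, with $c_0>0$ independent of $z$ and $\delta$.

The quantity $\max_{[-1,1]^{l+1}}\min_i|G_i|$ is continuous and positive on the compact set of all tuples of polynomials of degree at most $N$ with coefficient norms equal to one. Normalizing the $G_i$, we therefore find $(a,\rho)$ such that

$$\|a-z\|\le\delta,\qquad2\delta\le\rho\le4\delta,\qquad|R_i(a,\rho,0)|\ge c_1\delta^N\quad\forall i,$$

where $c_1>0$ is independent of $z$ and $\delta$.

These points $(a,\rho)$ lie in a fixed bounded set. Hence there is $c_2\in(0,1)$, also independent of $z$ and $\delta$, such that no $R_i$ vanishes on the segment $\{(a,\rho)\}\times(0,c_2\delta^N]$. This segment misses the boundary of $T$. It meets $T$, since $\operatorname{dist}(a,\Omega_\varepsilon)\le\delta+o(1)$. Being connected, it lies in $T$. Thus $\operatorname{dist}(z,\Omega_\varepsilon)<5\delta$ whenever $0<\varepsilon\le c_2\delta^N$. □

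Write $L_\varepsilon(x)=p(f(x),g(x)/\varepsilon)$ and $q_\varepsilon=q(1/\varepsilon,\dots,1/\varepsilon)$, where $g=(g_1,\dots,g_m)$. Then $q_\varepsilon\subset Q(1/\varepsilon)$.

THEOREM 3.3 (upper bounds). *Let $p$ be continuous and semialgebraic. There is an integer $\lambda\ge1$, depending only on $p$, with the following property. Put*

$$N_1=(n+1)\lambda(\lambda D+2n)^n,\qquad N_2=2l(l+1)(2N_1+2l)^l.$$

*Then every problem in $\mathcal P(n,l,m,D)$ satisfies*

(i) *$\operatorname{dist}(z^*,q_\varepsilon)=O(\varepsilon^{1/N_1})$ for each $z^*\in V(0)$, with a constant depending on $z^*$;*

(ii) *$\sup_{z^*\in V(0)}\operatorname{dist}(z^*,q_\varepsilon)=O(\varepsilon^{1/N_2})$. In particular, $\Delta(t)=O(t^{-1/N_2})$.*

*Proof.* The set

$$\{(\xi,u,z,b,\varepsilon):\ \xi>0,\ \varepsilon>0,\ p(\xi,u/\varepsilon)<z,\ e^Tp(\xi,u/\varepsilon)<b\}$$

is open and semialgebraic, and it depends only on $p$. Fix a description of it by sign conditions on finitely many polynomials. Let $\lambda$ be the sum of their degrees.

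Suppose that $z$ and $b$ are affine functions of parameters $(w,\varepsilon)$, with $0<\varepsilon<1$, and consider the open set

$$\{(x,w,\varepsilon):\ x\in\operatorname{int}X,\ L_\varepsilon(x)<z,\ e^TL_\varepsilon(x)<b\}.$$

Substitute $\xi=f(x)$, $u=g(x)$, and these affine functions into the describing polynomials. Discard those that become identically zero, and multiply the rest together with $\prod_ix_i(1-x_i)$. The product vanishes on the boundary of the set. Its degree is at most $\lambda D+2n$ in $x$ and at most $\lambda$ in $w$.

By continuity, the projection of this set is

$$\{(w,\varepsilon):\ \exists x\in X\text{ with }L_\varepsilon(x)<z,\ e^TL_\varepsilon(x)<b\}.\tag{5}$$

By Lemma 3.1, a nonzero polynomial of degree at most $N_1$ in $w$ vanishes on the boundary of (5). Here and below, boundaries and closures are relative to $0<\varepsilon<1$.

(i) Define

$$\rho(\varepsilon)=\sup\{e^T(z^*-L_\varepsilon(x)):\ x\in X,\ L_\varepsilon(x)<z^*+\varepsilon e\}.$$

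Since $z^*$ is a value of $L_\varepsilon$, some point of $q_\varepsilon$ lies below it. Hence $0\le\operatorname{dist}(z^*,q_\varepsilon)\le\rho(\varepsilon)$.

We first check, by the compactness argument of [9], that $\rho(\varepsilon)\to0$. Suppose that $\varepsilon_j\to0$ and $L_{\varepsilon_j}(x^j)<z^*+\varepsilon_je$. By (A), every limit point $\bar x$ of $\{x^j\}$ is feasible and satisfies $f(\bar x)\le z^*$. Thus $f(x^j)\to z^*$. Since $L_{\varepsilon_j}(x^j)\ge f(x^j)$, the claim follows.

In (5), take $w=\rho$, $z=z^*+\varepsilon e$, and $b=e^Tz^*-\rho$. The resulting set is $\{(\rho,\varepsilon):\rho<\rho(\varepsilon)\}$. Therefore $R(\rho(\varepsilon),\varepsilon)=0$ for a nonzero polynomial $R$ of degree at most $N_1$ in $\rho$. Dividing by a power of $\varepsilon$, we may assume that $R(\cdot,0)\not\equiv0$. For small $\varepsilon$ and suitable $c,c'>0$,

$$c\,\rho(\varepsilon)^{N_1}\le|R(\rho(\varepsilon),0)|=|R(\rho(\varepsilon),0)-R(\rho(\varepsilon),\varepsilon)|\le c'\varepsilon.$$

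This proves (i).

(ii) We replace $q_\varepsilon$ by an open set, using the sum of the objectives to test efficiency as in [5]. In (5), take $w=z$. Let $T_1$ be the set obtained with $b=e^Tz$, and $T_2$ the set obtained with $b=e^Tz-\varepsilon$. Put $\Omega=T_1\setminus\operatorname{cl}T_2$, and let $\Omega_\varepsilon$ be its slice at $\varepsilon$. We claim that

$$q_\varepsilon\subset\operatorname{cl}\Omega_\varepsilon,\qquad\operatorname{dist}(z,q_\varepsilon)\le\varepsilon\quad\forall z\in\Omega_\varepsilon.\tag{6}$$

Let $z'\in q_\varepsilon$. If $(z',\varepsilon)\in\operatorname{cl}T_2$, compactness gives $x\in X$ with $L_\varepsilon(x)\le z'$ and $e^TL_\varepsilon(x)\le e^Tz'-\varepsilon$. This contradicts efficiency. Hence $z'+\eta e\in\Omega_\varepsilon$ for all small $\eta>0$, which proves the first part of (6).

If $z\in\Omega_\varepsilon$, there is $z'\in q_\varepsilon$ with $z'<z$. Since $(z,\varepsilon)\notin T_2$, we have $e^T(z-z')\le\varepsilon$. This proves the second part.

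The boundary of $\Omega$ is contained in the union of the boundaries of $T_1$ and $T_2$. Thus a nonzero polynomial $R(z,\varepsilon)$ of degree at most $2N_1$ in $z$ vanishes on it. The set (4) is the projection, along $z$, of

$$\{(z,a,\rho,\varepsilon):\ (z,\varepsilon)\in\Omega,\ \|z-a\|<\rho\}.$$

This set is open and bounded over compact sets of parameters. The polynomial

$$R(z,\varepsilon)\prod_{i=1}^l\big((z_i-a_i)^2-\rho^2\big)$$

vanishes on its boundary. Apply Lemma 3.1 with $\kappa=l$, $\alpha=2N_1+2l$, and $\beta=2l$. We obtain the degree hypothesis of Lemma 3.2 with $N=N_2$. The convergence hypothesis for $Z=V(0)$ follows from (i) and the first part of (6). Lemma 3.2 and the second part of (6) now give (ii). □

## 4. Worst-case exponents.

We now compare the bounds of the two preceding sections.

DEFINITION 4.1. *Fix $p,n,l,m,D$. Let $N_{\rm pt}$ be the infimum of all $N>0$ such that $\operatorname{dist}(z,Q(t))=O(t^{-1/N})$ for every problem in $\mathcal P(n,l,m,D)$ and every $z\in V(0)$. Let $N_{\rm un}$ be the infimum of all $N>0$ such that $\Delta(t)=O(t^{-1/N})$ for every problem in this class.*

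The examples of section 2 apply for any $m\ge1$. It suffices to set $g_2=\dots=g_m=0$ and to use the function $p(z,u,0,\dots,0)$.

THEOREM 4.2. *Let $p$ be continuous and semialgebraic, $l\ge2$, and $n>2l$. There are constants $c$ and $D_0$, depending only on $p$ and $n$, such that for all $D\ge D_0$,*

$$\lfloor D/2\rfloor^{n}\le N_{\rm pt}\le cD^{n},\qquad \lfloor D/2\rfloor^{l(n-2l)}\le N_{\rm un}\le cD^{ln}.$$

*Proof.* The upper bounds follow from Theorem 3.3.

For the lower bounds, we use the following form of the Łojasiewicz inequality [2, Theorem 1]. If $\varphi$ and $\chi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\chi$ vanishes wherever $\varphi$ does, then $|\chi|^J\le c'|\varphi|$ for some $c'$. Here $J$ depends only on the dimension and on the degrees of the polynomials describing the set and the two graphs.

Apply this on $Z\times[0,1]$, where $Z\subset\operatorname{int}C$ is a box, with $\varphi=u$ and with $\chi$ equal to a component of $p(z,u,0,\dots,0)-z$. The degrees do not depend on $Z$. Hence $p(z,u,0,\dots,0)$ has some order $\gamma>0$ depending only on $p$.

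Choose $D_0\ge4$ with $\gamma\lfloor D_0/2\rfloor\ge1$, and let $k=\lfloor D/2\rfloor$. Example 2.2 gives $N_{\rm pt}\ge2k^n-1/\gamma\ge k^n$. Since $\gamma K\ge2$, Theorem 2.5 with $\nu=K$ gives $N_{\rm un}\ge K^l/2\ge k^{l(n-2l)}$. □

To treat larger $l$, we use quantifier elimination [3, Theorem 1.3.1]. Consider a prenex formula with one or two quantifier blocks, of sizes $\kappa_1$ and $\kappa_2$, whose polynomials have degree at most $\alpha\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree at most $\alpha^{O(\kappa_1)}$ or $\alpha^{O(\kappa_1\kappa_2)}$, respectively. These bounds do not depend on the number of polynomials or free variables.

THEOREM 4.3. *Let $p$ be $p_1$, $p_2$, or $p_\infty$. There is an absolute constant $c$ such that for all $n\ge8$, $l\ge2$, $m\ge1$, and $D\ge4$,*

$$D^{\,n\min\{n,l\}/48}\le N_{\rm un}\le D^{\,c\,n\min\{n,l\}}.$$

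*Proof.* Each of the three functions has order $1$. Apply Theorem 2.5 with $\nu=K$ and $l'=\min\{l,\lfloor n/4\rfloor\}$ objectives. Then repeat one objective until there are $l$. Since $p$ acts on every objective by the same formula, this does not change $\Delta$. Hence $N_{\rm un}\ge\lfloor D/2\rfloor^{l'(n-2l')}$. The lower bound follows from

$$l'\ge\tfrac18\min\{n,l\},\qquad n-2l'\ge\tfrac n2,\qquad\lfloor D/2\rfloor\ge D^{1/3}.$$

For the upper bound, consider the set (4) with $\Omega_\varepsilon=q_\varepsilon$. For $x,x'\in X$, compare a component of $L_\varepsilon(x)$ with a real variable or with the same component of $L_\varepsilon(x')$. Each such comparison is a Boolean combination of polynomial inequalities of degree at most $2D+2$. To see this, split into cases to resolve positive parts and maxima, square if necessary, and clear the denominator.

Membership in (4) means that there is $x\in X$ with $\|L_\varepsilon(x)-a\|<\rho$ such that, for all $x'\in X$, the vector $L_\varepsilon(x')$ does not dominate $L_\varepsilon(x)$. Eliminating these two blocks gives a description of degree $D^{O(n^2)}$.

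Alternatively, $z\in q_\varepsilon$ means that some value of $L_\varepsilon$ equals $z$ and that no value dominates $z$. Eliminating $x$ from these two conditions separately gives degree $D^{O(n)}$. Eliminating $z$ from the condition "$\exists z\in q_\varepsilon$ with $\|z-a\|<\rho$" then gives degree $D^{O(nl)}$.

In either description, the boundary of (4) is covered by the zero sets of the nonzero describing polynomials. Lemma 3.2 and Theorem 3.3(i) complete the proof. □

For the smooth Lagrangian defined by $p_2$, the product of dimensions disappears when the data are convex.

PROPOSITION 4.4. *Let $p=p_2$, and consider a problem in $\mathcal P(n,l,m,D)$ whose functions $f_i$ and $g_j$ are convex on $X$, with $D\ge2$. Then $\Delta(t)=O(t^{-1/N})$ for some $N\le D^{c(n+l)}$, where $c$ is an absolute constant.*

*Proof.* The functions $H_i=\varepsilon^2f_i^2+\sum_j(g_j^+)^2$ are convex and continuously differentiable on $X$. They are the squares of the components of $\varepsilon L_\varepsilon$.

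By the Arrow–Barankin–Blackwell theorem [1], the minimizers of strictly positive linear functionals on a closed convex set are dense among its efficient points. Apply this to $H(X)+C$. It follows that $q_\varepsilon$ has the dense subset

$$\Omega_\varepsilon=\{L_\varepsilon(x):\ x\text{ minimizes }\mu^TH\text{ on }X\text{ for some }\mu>0\}.$$

By convexity, the minimization condition is equivalent to the first-order conditions on the cube. These form a Boolean combination of polynomial inequalities of degree at most $2D+2$. Thus (4) is defined by a single existential block $(x,\mu)$ of size $n+l$. Quantifier elimination, Theorem 3.3(i), and Lemma 3.2 give the result. □

## 5. Conclusions.

We have estimated how far the strong duality theorem of [9] can be made quantitative for polynomial problems on a cube. Under the assumptions of Theorem 4.2, the worst-case exponent at one efficient point has the single objective order $D^n$. For the whole efficient set, its power of $D$ lies between $ln-2l^2$ and $ln$, so the coefficient $l$ of $n$ is exact. When $p$ has order greater than one, $l-1$ of the $l$ factors in the lower bound remain with a single affine constraint. We have not determined the correction of order $l^2$, the exact exponent for affine constraints, or lower bounds for degrees two and three.

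## REFERENCES

[1] K. J. Arrow, E. W. Barankin, and D. Blackwell, *Admissible points of convex sets*, in Contributions to the Theory of Games, Vol. II, Princeton University Press, Princeton, NJ, 1953, pp. 87–91.

[2] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, arXiv:2211.10034.

[3] S. Basu, R. Pollack, and M.-F. Roy, *On the combinatorial and algebraic complexity of quantifier elimination*, J. ACM, 43 (1996), pp. 1002–1045.

[4] E. M. Bednarczuk, *Stability analysis for parametric vector optimization problems*, Dissertationes Math., 442 (2007).

[5] H. P. Benson, *Existence of efficient solutions for vector maximization problems*, J. Optim. Theory Appl., 26 (1978), pp. 569–580.

[6] J. Canny, *Generalised characteristic polynomials*, J. Symbolic Comput., 9 (1990), pp. 241–250.

[7] D. A. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed., Springer, New York, 2005.

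[8] X. X. Huang and X. Q. Yang, *Asymptotic analysis of a class of nonlinear penalty methods for constrained multiobjective optimization*, Nonlinear Anal., 47 (2001), pp. 5573–5584.

[9] X. X. Huang and X. Q. Yang, *Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization*, SIAM J. Optim., 13 (2002), pp. 675–692.

[10] G. Jeronimo, D. Perrucci, and E. Tsigaridas, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim., 23 (2013), pp. 241–255.

[11] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[12] G. Li, B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham, *Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates*, Math. Program., 168 (2018), pp. 313–346.

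[13] G. Li, B. S. Mordukhovich, and T. S. Pham, *New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors*, Math. Program., 153 (2015), pp. 333–362.

[14] M. Raghavachari, *On connections between zero-one integer programming and concave programming under linear constraints*, Oper. Res., 17 (1969), pp. 680–684.

[15] A. M. Rubinov, B. M. Glover, and X. Q. Yang, *Decreasing functions with applications to penalization*, SIAM J. Optim., 10 (1999), pp. 289–313.
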